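# Pointwise Convergence of Polynomial Approximation for Infinite-Dimensional Optimization Problems in $L^\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devolder, Glineur and Nesterov restrict a linear problem over a ball of $L^q([-1,1])$ to polynomials of degree $n$ and study the optimal values. We ask whether the optimal *polynomials* converge pointwise when $q=\infty$. We assume integrable data. Equality constraints, if present, must be independent, strictly admissible and have a unique multiplier.

Where the switching function is nonzero, we prove convergence to the bang-bang solution almost everywhere if the data are continuous almost everywhere, and at every interior point where they satisfy Dini's condition. Inside intervals where the data are Hölder and the switching function has no zero, we bound the uniform error by the decrease of the optimal value over the next few degrees, plus an exponentially decaying term. In contrast, for a generic continuous cost vanishing at $\pm1$ and no equality constraints, the optimal polynomials diverge on a dense set.

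## Introduction: From the values to the solutions

Minimize $\int_{-1}^1\gamma f$ over the unit ball of $L^q$, and then over the polynomials of degree at most $n$ in that ball.

| | $q=2$ (classical) | $q=\infty$ (this paper, where $\gamma\ne0$) |
|---|---|---|
| Optimal function | $-\gamma/\Vert\gamma\Vert_2$ | $-\operatorname{sgn}\gamma$ |
| Optimal polynomial | normalized Legendre sum | solution of a semidefinite problem |
| Continuous $\gamma$ | converges a.e. [2, 3] | converges a.e. (Theorem 1) |
| Interior Dini point | converges | converges (Theorem 2) |
| Point of continuity | may diverge | may diverge (Theorem 4) |

For $q=\infty$ the scheme is thus a nonlinear analogue of an orthogonal expansion, with no kernel or formula to work from.

**Motivations**

- In a supply or control problem, one implements the polynomial itself, so its pointwise values matter.
- The error in the optimal value controls only an integral of the error in the solution. Passing to a point by an inverse inequality costs a factor $n$, which rough data need not compensate.

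**Earlier work.** The scheme is due to Devolder, Glineur and Nesterov [1]. Their bounds, like the later ones of [4], concern optimal values. The duality of Part 2 is classical [5], and its dual side is known as Beurling's minimal extrapolation [6]. For best uniform approximation, a singularity in one place can spoil the accuracy elsewhere [7]. We know of no earlier pointwise convergence theory for the present problem. Borrowed techniques are credited where they are used.

**Outline**

1. Problem description
2. Dualizing the polynomial approximation
3. Convergence of the optimal solutions
4. Divergence of the optimal solutions
5. Conclusion

## 1. Problem description

### Functional problem

Let $\gamma,a_1,\dots,a_L\in L^1([-1,1])$ and $b\in\mathbb R^L$. With the radius of the ball scaled to one, the problem is
$$F^*=\min\Big\{\int_{-1}^1\gamma f\ :\ \int_{-1}^1a_if=b_i\ \ (i=1,\dots,L),\quad \|f\|_\infty\le1\Big\}.\tag{F}$$

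Two hypotheses are in force throughout. Both are automatic if $L=0$.

- **H.1:** The $a_i$ are linearly independent, and some admissible $f$ has $\|f\|_\infty<1$.
- **H.2:** The dual function $d(\lambda)=\langle\lambda,b\rangle-\|\langle\lambda,a\rangle-\gamma\|_1$ has a unique maximizer $\lambda^*$.

The *switching function* is $s=\langle\lambda^*,a\rangle-\gamma$. The minimax theorem gives $F^*=d(\lambda^*)$, so every admissible $f$ satisfies
$$\int\gamma f-F^*=\int(|s|-sf).$$
Hence every optimal $f$ equals $\operatorname{sgn}s$ almost everywhere on $\{s\neq0\}$.

For continuous data, H.2 holds if the switching function of one maximizer changes sign at $L$ points $t_j$ with $\det(a_i(t_j))\ne0$. Indeed, that of any other maximizer must also vanish at the $t_j$.

### Polynomial approximation

Let $\pi^n$ be the space of polynomials of degree at most $n$. Problem $(P_n)$ is (F) restricted to $\pi^n$. Write $P_n^*$ for its value and $p_n$ for **any** optimal solution, and put
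$$\varepsilon_n(t)=|p_n(t)-\operatorname{sgn}s(t)|.$$

**We know** that $\int|s|\varepsilon_n=P_n^*-F^*$.

**We want** to show that $\varepsilon_n(t)\to0$, using regularity only near $t$ and no rate for $P_n^*-F^*$.

Below, $C$ and $c$ are positive constants independent of the degree. Changing the signs of $\gamma$, $b$ and $f$ changes that of $s$, so the convergence proofs need only treat $s>0$.

## 2. Dualizing the polynomial approximation

**Aim:** Obtain an optimality certificate that also compares different degrees.

**How:** Represent the dual solution by a signed measure $\mu_n=\mu_n^+-\mu_n^-$.

**Lemma 1.** *There is $n_0$ such that $(P_n)$ is admissible for $n\ge n_0$, and $P_n^*\downarrow F^*$. There are $\lambda_n\to\lambda^*$ and measures $\mu_n$ on $[-1,1]$ with $\|\mu_n\|\to\|s\|_1$ such that, with $s_n=\langle\lambda_n,a\rangle-\gamma$,*
$$\int p\,d\mu_n=\int p\,s_n\quad(p\in\pi^n),\qquad p_n\mu_n=|\mu_n|.\tag{1}$$
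*For $n_0\le k\le n$, the nonnegative measure $|\mu_n|-p_k\mu_n$ has mass $P_k^*-P_n^*$.*

*Proof.* Let $N_n(h)=\max\{\int ph: p\in\pi^n,\ \|p\|_\infty\le1\}$. The Fejér means of $\operatorname{sgn}h(\cos\theta)$ show that $N_n(h)\uparrow\|h\|_1$. The $N_n$ are 1-Lipschitz on $L^1$, so the convergence is uniform on compact sets.

By the minimax theorem, $P_n^*=\sup d_n$, where
$$d_n(\lambda)=\langle\lambda,b\rangle-N_n(\langle\lambda,a\rangle-\gamma).$$
By H.1, $\langle\lambda,b\rangle\le\kappa\|\langle\lambda,a\rangle\|_1$ for some $\kappa<1$. Hence $d_n(\lambda)\le\|\gamma\|_1-c|\lambda|$ for large $n$, while $d_n(0)\ge-\|\gamma\|_1$. So $P_n^*$ is finite, and maximizers $\lambda_n$ exist and stay bounded. Since $d_n\to d$ locally uniformly, H.2 gives $\lambda_n\to\lambda^*$ and $P_n^*\to F^*$.

The Hahn–Banach theorem gives a measure $\mu_n$ with the required moments and $\|\mu_n\|=N_n(s_n)\to\|s\|_1$. For $k\le n$,
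$$\|\mu_n\|=\langle\lambda_n,b\rangle-P_n^*,\qquad\int p_k\,d\mu_n=\langle\lambda_n,b\rangle-P_k^*.$$
Subtracting gives the last assertion. The case $k=n$ completes (1). ∎

## 3. Convergence of the optimal solutions

### Sketch of the proof

**We will show** two facts.

- Where $s$ keeps one sign, the local mean error is controlled by the *decrements* of $P_n^*$. These are summable, however slowly $P_n^*$ converges (STEP 1).
- The error is encoded in the real part of a holomorphic function whose imaginary part we can bound (STEP 2).

**We will conclude** that the error cannot concentrate enough to prevent convergence.

### STEP 1: A local bound by the decrements

Call an open interval $J\subset(-1,1)$ a *sign interval* if $s>0$ a.e. on $J$ or $s<0$ a.e. on $J$, and $|a_i|\le C|s|$ a.e. on $J$ for every $i$.

**Lemma 2.** *Let $J$ be a sign interval with $s>0$, and let $J'\subset J$ be a compact interval. There is $n_1$ such that, for $n\ge k\ge n_1$,*
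$$\int_{J'}(1-p_k)s+\mu_n^-(J')\le C(P_k^*-P_n^*)+Ce^{-c(n-k)}.\tag{2}$$
*Moreover, $e_n=\int_{J'}(1-p_n)s+\mu_n^-(J')$ satisfies $\sum_ne_n^r<\infty$ for every $r>1$.*

*Proof.* For large $n$ we have $s/2\le s_n\le2s$ on $J$. The left side of (2) is bounded, so we may assume that $K=n-k$ is large.

Take a compact interval in $J$ containing $J'$ in its interior, and let $\chi$ be the Bernstein polynomial of degree $K$ of its indicator. Then $0\le\chi\le1$. By Hoeffding's inequality, $\chi\ge1/2$ on $J'$ and $\chi\le2e^{-cK}$ outside $J$. Since $\chi(1-p_k)\in\pi^n$, Lemma 1 gives
$$\int\chi(1-p_k)s_n+2\int\chi\,d\mu_n^-=\int\chi\,d\big(|\mu_n|-p_k\mu_n\big)\le P_k^*-P_n^*.$$
The first integrand is nonnegative on $J$, and its integral outside $J$ is at least $-Ce^{-cK}$. This proves (2).

Applying (2) twice gives
$$e_n\le C(P^*_{n-K}-P^*_{n+K})+Ce^{-cK}\qquad(n\ge n_1+K).$$
For $0<\tau<1$, choose $K=O(\log(2/\tau))$ so that the last term is at most $\tau/2$. The differences $P^*_{n-K}-P^*_{n+K}$ sum over $n$ to at most $CK$. Therefore
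$$\#\{n:e_n>\tau\}\le C\tau^{-1}\log(2/\tau).$$
The $e_n$ are bounded, and summing over dyadic $\tau$ finishes the proof. ∎

### STEP 2: A holomorphic function carrying the error

Put $t=\cos\theta$ and
$$u(\theta)=1-p_n(\cos\theta),\qquad g_n(\theta)=s_n(\cos\theta)|\sin\theta|,\qquad g(\theta)=s(\cos\theta)|\sin\theta|.$$
Let $\mu$ be the even $2\pi$-periodic measure whose image over one period under the cosine is $2\mu_n$. We suppress the index $n$ on $u$ and $\mu$.

We have $0\le u\le2$, and $|u'|\le n$ by Bernstein's inequality. By (1), $\mu$ is carried by points where $u$ equals $0$ or $2$, and
$$u\mu=-2\mu^-,\qquad u'\mu=0.\tag{3}$$

For a periodic function or measure $\nu$ and $z=x+iy$ with $y>0$, write
$$\mathcal H[\nu](z)=\frac1\pi\int_{\mathbb R}\frac{y\,d\nu(\theta)}{(x-\theta)^2+y^2}.$$
Set $U(z)=e^{inz}u(z)=\mathcal H[e^{in\theta}u](z)$, so that $|U|\le2$.

**Lemma 3.** *There is a periodic holomorphic function $V$ on $y>0$ such that $\Phi=UV$ satisfies*
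$$\operatorname{Re}\Phi=\mathcal H[ug_n+2\mu^-],\tag{4}$$
$$n\operatorname{Im}\Phi=\mathcal H[u'g_n]-\operatorname{Re}(U'V),\tag{5}$$
$$|V|\le6\,\mathcal H\big[|g_n|+\mu^-\big]\qquad\text{for }y\ge2/n.\tag{6}$$
*Also, for every periodic $w\ge0$ with $w$ and $\log w$ locally integrable,*
$$\max\{|U(z)|,\ e^{-ny}u(x)\}\le\mathcal H[uw](z)\,e^{-\mathcal H[\log w](z)}.\tag{7}$$

*Proof.* By (1) and parity, $h=\mu-g_n\,d\theta$ has no Fourier coefficients of order $|j|\le n$. Put
$$W(z)=\sum_{j>n}\hat h(j)e^{ijz},\qquad V=-2e^{-inz}W.$$
If $v$ is a real trigonometric polynomial of degree at most $n$, then $vW$ has only positive frequencies. Hence $\mathcal H[vh]=2\operatorname{Re}(vW)$. Taking $v=u$ and using (3) gives (4). Taking $v=u'$ gives (5), because $2u'W=-U'V+in\Phi$.

In the same way,
$$\mathcal H[e^{-in\theta}h]=e^{-inz}W+\overline{e^{inz}W}.$$
Since $|h|\le h+2|g_n|+2\mu^-$, we obtain, with $\tau=e^{-ny}$,
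$$\tfrac12(1-\tau^2)|V|\le\mathcal H[|h|]\le\tau|V|+2\mathcal H\big[|g_n|+\mu^-\big].$$
For $\tau\le e^{-2}$ this gives (6).

For (7), assume $u\not\equiv0$. Subharmonicity gives $|U|\le e^{\mathcal H[\log u]}$. By the Fejér–Riesz theorem, $u=|A(e^{i\theta})|^2$, where $A$ has degree at most $n$ and no zero in the open unit disc. Each zero $\zeta$ of $A$ satisfies $|e^{iz}-\zeta|^2\ge e^{-y}|e^{ix}-\zeta|^2$. Thus
$$e^{-ny}u(x)\le|A(e^{iz})|^2=e^{\mathcal H[\log u](z)}.$$
Jensen's inequality $e^{\mathcal H[\log(uw)]}\le\mathcal H[uw]$ now gives (7). ∎

### Tool: A boundary estimate in sawtooth domains

The following domains are those of Lusin and Privalov.

**Lemma 4.** *Let $E\subset\mathbb R$ be closed, nonempty and $2\pi$-periodic, and let $\Omega=\{y>\operatorname{dist}(x,E)\}$. There is a finite measure $\varpi$ on $E$ modulo $2\pi$, with the same null sets as Lebesgue measure on $E$, that has the following property. If $\rho>0$ and $v\ge0$ is periodic, continuous on $\overline\Omega\cap\{y\le2\rho\}$ and harmonic in its interior, then*
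$$\int_Ev\,d\varpi\le\frac1\pi\int_0^{2\pi}(v\mathbf 1_\Omega)(x+i\rho)\,dx.$$

*Proof.* Under $z\mapsto e^{iz}$, the set $\Omega\cup\{i\infty\}$ becomes a Jordan domain with rectifiable boundary. Let $\varpi_z$ be its harmonic measure, and let $\varpi$ be the restriction of $\varpi_{i\infty}$ to $E$. By the F. and M. Riesz theorem [8, Chapter VI], harmonic measure and length have the same null sets on such a boundary.

Put $\phi(z)=\int_Ev\,d\varpi_z$ in $\Omega$, and $\phi=0$ on the rest of the open half-plane. Then $\phi$ is continuous and subharmonic as a function on the disc. So its mean $m(y)$ at height $y$ is nonincreasing, and $m(y)\ge\phi(i\infty)$.

Let $\psi$ be the periodic harmonic function in $0<y<2\rho$ that equals $0$ on $y=0$ and $\phi$ on $y=2\rho$. At points of $E$ we have $\limsup\phi\le v$, since $v\mathbf 1_E$ is upper semicontinuous. On the rest of $\partial\Omega$ we have $\phi=0$. The maximum principle gives $\phi\le v+\psi$ in $\Omega\cap\{y<2\rho\}$.

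At height $\rho$, the mean of $\psi$ is $m(2\rho)/2\le m(\rho)/2$. Hence $m(\rho)$ is at most twice the mean of $v\mathbf 1_\Omega$ at that height. ∎

### Final convergence results

#### Case of rough data: Convergence almost everywhere

**Theorem 1.** *Assume H.1 and H.2. Let $J$ be a sign interval on which $\log|s|$ is locally integrable. Then, for almost every $t\in J$,*
$$\sum_n\varepsilon_n(t)^r<\infty\qquad\text{for every }r>1.$$
*In particular, if $\gamma$ and the $a_i$ are integrable and continuous almost everywhere, this holds almost everywhere on $\{s\ne0\}$, and $p_n\to\operatorname{sgn}s$ almost everywhere on that set.*

*Proof.* Take compact intervals $J''\subset\operatorname{int}J'$ and $J'\subset J$, and let $I'',I'\subset(0,\pi)$ be the corresponding arcs. All sets and functions are extended periodically. Put $w=g$ on $I'$ and $w=1$ elsewhere. Let $\nu$ be the restriction of $uw\,d\theta+\mu^-$ to $I'$. Its mass per period is $e_n$.

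For $Q>1$, let $E$ be the set of $\xi\in I''$ such that
$$\mathcal H[w]\le Q\quad\text{and}\quad e^{-\mathcal H[\log w]}\le Q\qquad\text{throughout the cone }|x-\xi|\le y.$$
This set is closed. Nontangential maximal functions of integrable functions are finite a.e., so these sets cover almost all of $I''$ as $Q\to\infty$. It suffices to treat one of them. Let $\Omega$ and $\varpi$ be as in Lemma 4.

Fix a small $y_0>0$, and let $z\in\overline\Omega$ with $2/n\le y\le y_0$. A measure of bounded mass outside $I'$ contributes $O(y)$ to $\mathcal H$ at $z$. Thus $\mathcal H[|g_n|]\le C$, while $\mathcal H[\mu^-]$ and, by (7), $|U|$ are at most $C(\mathcal H[\nu]+y)$. Using (4), (6) and $|U|\le2$, we get
$$\operatorname{Re}\Phi\ge\tfrac12\mathcal H[\nu]-Cy,\qquad|\Phi|\le C(\mathcal H[\nu]+y).\tag{8}$$

For $2/n\le\rho\le y_0/3$, define on $\overline\Omega\cap\{y\le2\rho\}$
$$\Psi(z)=\Phi(z+2i/n)+C_1\rho,\qquad\Lambda(z)=\mathcal H[\nu](z+2i/n)+\rho.$$
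For a large constant $C_1$, (8) gives $\operatorname{Re}\Psi\ge\Lambda/2$ and $|\Psi|\le C\Lambda$. Hence $|\arg\Psi|\le\alpha<\pi/2$, with $\alpha$ independent of $n$ and $\rho$.

We now take a power, as in the classical proofs of conjugate function inequalities. For $1<r<\pi/(2\alpha)$, the function $v=\operatorname{Re}\Psi^r$ is harmonic and comparable to $\Lambda^r$. By (7), $u\le C\Lambda$ on $E$. Lemma 4 gives
$$\int_Eu^r\,d\varpi\le C\int_0^{2\pi}\Lambda(x+i\rho)^r\,dx\le C\big(e_n^r\rho^{1-r}+\rho^r\big).$$
The last step uses that, at height $\rho+2/n$, the function $\mathcal H[\nu]$ has integral $e_n$ and maximum at most $Ce_n/\rho$.

Choose $\rho=(e_n+2/n)^{r/(2r-1)}$, which lies in the permitted range for large $n$. Then
$$\int_Eu^r\,d\varpi\le C(e_n+2/n)^{r^2/(2r-1)}.$$
The exponent exceeds one, so the right side is summable by Lemma 2. Therefore $\sum_n\varepsilon_n(\cos x)^r<\infty$ for almost every $x\in E$. Let $r$ decrease to $1$ along a sequence. Larger exponents follow from $\varepsilon_n\le2$.

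Finally, every interior point where the data are continuous and $s\ne0$ lies in a sign interval on which $\log|s|$ is bounded. Countably many such intervals cover all these points. ∎

#### Case of a Dini point: Convergence at that point

A function $h$ satisfies *Dini's condition* at $t_0$ if $\int_{-1}^1|h(t)-h(t_0)|\,|t-t_0|^{-1}dt<\infty$. The next result allows $s$ to change sign in every neighbourhood of $t_0$.

**Theorem 2.** *Assume H.1 and H.2. If $\gamma$ and the $a_i$ satisfy Dini's condition at $t_0\in(-1,1)$ and $s(t_0)\ne0$, then $\varepsilon_n(t_0)\to0$. The convergence is uniform on compact subsets of any open interval where the data are Hölder continuous and $s$ has no zero.*

*Proof.* Let $x=\arccos t_0$ and $\kappa=g_n(x)$, so that $c\le\kappa\le C$ for large $n$. At the point $x+iy$, put
$$R(y)=\operatorname{Re}\Phi,\qquad B(y)=\mathcal H[u+\mu^-],\qquad\omega(y)=\mathcal H\big[|g_n-\kappa|\big].$$
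By (4), $B\le C(|R|+\omega)$.

Let $y\ge4/n$, and consider the disc of radius $y/2$ about $x+iy$. Harnack's inequality and differentiation of the Poisson kernel give, on this disc,
$$|U'|+|\mathcal H[u']|\le C\min\{1,B(y)\}/y,\qquad|\mathcal H[u'(g_n-\kappa)]|\le Cn\,\omega(y).$$
By (6), we also have $|V|\le C(1+\omega(y)+B(y))$ there. Substituting in (5),
$$|\operatorname{Im}\Phi|\le C\Big(\omega(y)+\frac{|R(y)|}{ny}\Big)\quad\text{on the disc.}$$
The gradient estimate for harmonic functions and the Cauchy–Riemann equations now give
$$|R'(y)|\le C\Big(\frac{\omega(y)}y+\frac{|R(y)|}{ny^2}\Big).$$

Fix $y_0>0$ and apply Gronwall's lemma on $[4/n,y_0]$, where $\int dy/(ny^2)\le1/4$. We have $u(x)\le e^4B(4/n)$ by (7) with $w=1$. Harnack's inequality gives $\omega(4/n)\le C\int_{2/n}^{4/n}\omega\,dy/y$. Altogether,
$$u(x)\le C|R(y_0)|+C\int_0^{y_0}\frac{\omega(y)}y\,dy,\tag{9}$$
with $C$ independent of $y_0$.

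The integral in (9) equals
$$\frac1\pi\int_{\mathbb R}\frac{|g_n(\theta)-g_n(x)|}{|\theta-x|}\arctan\frac{y_0}{|\theta-x|}\,d\theta.$$
It tends to zero with $y_0$ by Dini's condition. This is uniform in $n$, since the $\lambda_n$ are bounded.

It remains to show that $R(y_0)\to0$ as $n\to\infty$ for fixed $y_0$. By Lemma 1, $\mu\to g\,d\theta$ weak-\*, and the total variations converge. Hence $|\mu|\to|g|\,d\theta$ weak-\*. Also $(1-u)g_n\to|g|$ in $L^1$, because $|s_n|-p_ns_n\ge0$ has integral $\|s_n\|_1-\|\mu_n\|\to0$. Consequently
$$ug_n+2\mu^-=g_n-(1-u)g_n+|\mu|-\mu\longrightarrow0\quad\text{weak-*}.$$
By (4), $R(y_0)\to0$ uniformly in $x$. In the Hölder case, all the other estimates are uniform on compact subsets too. ∎

#### Case of locally Hölder data: Convergence speed

**Theorem 3.** *Assume H.1 and H.2. Suppose that the data are Hölder continuous on an open interval $J$ where $s$ has no zero, and let $J'\subset J$ be a compact interval. For large $n$ and all integers $1\le K\le n^{1/3}$,*
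$$\max_{J'}\varepsilon_n\le CK\,(P_n^*-P_{n+K}^*)+Ce^{-cK}.\tag{10}$$
*Consequently, for every $m>0$ and all large $N$,*
$$\frac1N\sum_{n=N}^{2N-1}\max_{J'}\varepsilon_n\le C_m\frac{\log^2N}{N}\,(P_N^*-F^*)+C_mN^{-m}.\tag{11}$$

On average over the degree, the local uniform error therefore gains almost a factor $n$ over the error in the value, where an inverse inequality would lose one.

We use Szegő's theorem [9, Theorem 12.1.3]. Let $w$ be a positive Hölder weight on the circle, with orthonormal polynomials $\varphi_j$. Let $D$ be the outer function with $|D|^2=w$ and $D(0)>0$. Then
$$\varphi_j(e^{i\theta})=e^{ij\theta}\big/\overline{D(e^{i\theta})}+o(1)$$
uniformly in $\theta$, at a rate depending only on the Hölder bound and the upper and lower bounds of $w$.

*Proof.* Take a closed arc $I\subset\arccos J$ containing $\arccos J'$ in its interior. By Theorem 2, $u<1$ on $I$ for large $n$, so $\mu^-(I)=0$. Extend $g_n|_I$ to weights $w_n$ on the circle that are uniformly Hölder and uniformly bounded above and below. Let $\varphi$ be the orthonormal polynomial of degree $n+1$ for $w_n$, and put $\varphi^*=e^{i(n+1)\theta}\overline\varphi$.

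Write $u=|A|^2$ as in Lemma 3. Since $A$ vanishes on the support of $\mu^+$, every polynomial $G$ of degree at most $n$ satisfies
$$\int A\overline G\,(g_n\,d\theta+d\mu^-)=\int A\overline G\,d\mu^+=0.$$
Thus $\int A\overline Gw_n\,d\theta=\int A\overline G\,d\xi$, where $\xi=(w_n-g_n)\,d\theta-\mu^-$ has bounded mass and vanishes on $I$.

Take for $G$ the reproducing kernel of $w_n$. The Christoffel–Darboux formula [9, §11.4] gives $A=\varphi^*\alpha-\varphi\beta$ inside $I$, where
$$\alpha(x)=\frac1{2\pi}\int\frac{A\overline{\varphi^*}\,d\xi(\theta)}{1-e^{i(x-\theta)}},\qquad\beta(x)=\frac1{2\pi}\int\frac{A\overline{\varphi}\,d\xi(\theta)}{1-e^{i(x-\theta)}}.$$
By Szegő's theorem, $c\le|\varphi|\le C$. So $\alpha$ and $\beta$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of $\arccos J'$. Moreover, $u$ is comparable to $|\alpha-\Theta\beta|^2$, where
$$\Theta=\varphi/\varphi^*=e^{i(n+1)\theta}\big(D/\overline D+o(1)\big),\qquad|\Theta|=1.$$
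The functions $D/\overline D$ are equicontinuous, by Privalov's theorem on conjugates of Hölder functions.

Fix $x\in\arccos J'$, and let $\Delta$ be an interval centred at $x$ of small fixed length. For large $n$, the function $e^{-i(n+1)\theta}\Theta$ is within $1/4$ of a unimodular constant on $\Delta$. The Taylor polynomials $\tilde\alpha,\tilde\beta$ of degree $K$ at $x$ approximate $\alpha,\beta$ within $C2^{-K}$ on $\Delta$.

With $\|\cdot\|$ the norm of $L^2(\Delta)$, polynomials $h$ of degree at most $K$ satisfy the Nikolskii and Markov inequalities
$$\max_\Delta|h|\le CK\|h\|,\qquad\|h'\|\le CK^2\|h\|,\qquad|h(x)|^2\le CK\|h\|^2.$$
The first two, with one integration by parts, give
$$\Big|\int_\Delta\Theta\tilde\beta\,\overline{\tilde\alpha}\Big|\le\Big(\frac14+\frac{CK^2}n\Big)\|\tilde\alpha\|\|\tilde\beta\|\le\frac12\|\tilde\alpha\|\|\tilde\beta\|.$$
Hence
$$\|\tilde\alpha\|^2+\|\tilde\beta\|^2\le2\|\tilde\alpha-\Theta\tilde\beta\|^2\le C\int_\Delta u+C4^{-K}.$$
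The third inequality yields $u(x)\le CK\big(\int_\Delta u+4^{-K}\big)$. Applying (2) to the degrees $n$ and $n+K$, on a sign interval containing $\cos I$, proves (10).

For (11), take $K=\lceil(m/c)\log N\rceil$ and use $\sum_{n\ge N}(P_n^*-P^*_{n+K})\le K(P_N^*-F^*)$. ∎

## 4. Divergence of the optimal solutions

**Aim:** Show that the exceptional set in Theorem 1 can be nonempty, and that continuity cannot replace Dini's condition in Theorem 2.

**How:** Choose a badly behaved polynomial first, build a dual measure for it, and then fit the cost to that measure.

Take $L=0$, so that $s=-\gamma$. Let $C_0$ be the Banach space of continuous functions on $[-1,1]$ vanishing at $\pm1$.

**Theorem 4.** *Let $L=0$. For every $\gamma$ in a dense $G_\delta$ subset of $C_0$, there is a dense $G_\delta$ set of points $t$ at which every sequence of optimal polynomials satisfies*
$$\liminf_np_n(t)=-1,\qquad\limsup_np_n(t)=1.$$

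The construction uses a holomorphic function with a small argument and a high peak. This device is familiar from divergent Fourier series [10]. The phenomenon is related to the unbounded growth of orthonormal polynomials for continuous weights [11].

*Proof.* Fix $t_0=\cos x$ with $x/\pi$ irrational, a sign $\sigma$, and $\delta>0$. We claim that any $s_0\in C_0$ has arbitrarily small perturbations $s\in C_0$ such that, for some $n$ as large as we wish, all optimal polynomials satisfy $\sigma p_n(t_0)>1-\delta$.

By density, assume that $s_0$ is smooth and vanishes near $\pm1$, and that its positive and negative parts have disjoint supports. Put $g_0=s_0(\cos\theta)|\sin\theta|$, and write $|g_0|=w\sin^2\theta$, with $w$ smooth and zero near $0$ and $\pi$. Choose a smooth even periodic $S$ with $|S|\le1$ and $S=\operatorname{sgn}g_0$ where $g_0\neq0$. Fix a small $\epsilon>0$.

*The polynomial.* Let $X$ be the outer function in the disc with modulus $w+\eta$ and $X(0)>0$. Let $X_2$ be its Taylor polynomial of degree two. Since $w$ vanishes on an arc, $X\to0$ locally uniformly as $\eta\downarrow0$. Fix $\eta>0$ with $\eta+\|X_2\|_\infty\le\epsilon$. Put
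$$Y(\zeta)=(1+\kappa-\zeta e^{-ix})^{-\epsilon}(1+\kappa-\zeta e^{ix})^{-\epsilon},\qquad Z=\frac{Y/X}{\|Y/X\|_\infty}.$$
Then $|\arg Y|\le\pi\epsilon$. As $\kappa\downarrow0$, the peaks of $Y$ at $e^{\pm ix}$ dominate, so $|Z(e^{ix})|\to1$. Fix $\kappa>0$ with $|Z(e^{ix})|\ge1-\epsilon$.

On the circle, $|Z|$ is smooth and even, and $\arg Z$ is smooth, odd and periodic. Define
$$\psi=n\theta-\arg Z,\qquad p^0=S(1-|Z|)+|Z|\cos\psi.$$
Then $p^0$ is even and $|p^0|\le1$. We have $|Z|\cos\psi=\operatorname{Re}(e^{-in\theta}Z)$, and $Z$ has only nonnegative frequencies. Truncating and rescaling therefore gives $p^1\in\pi^n$ with $\|p^1\|_\infty\le1$ and $p^1(\cos\theta)=p^0(\theta)+O(n^{-4})$.

*The measure.* For large $n$ we have $\psi'\ge n/2$. Let
$$\mu^0=g_0^+\sum_{k\in\mathbb Z}e^{ik\psi}-g_0^-\sum_{k\in\mathbb Z}(-1)^ke^{ik\psi}.$$
By Poisson summation, $\mu^0$ has atoms $2\pi g_0^+/\psi'$ where $\cos\psi=1$, and atoms $-2\pi g_0^-/\psi'$ where $\cos\psi=-1$. It is even, has bounded mass, and satisfies $p^0\mu^0=|\mu^0|$.

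*The cost.* Consider the Fourier coefficients of $\mu^0$ of order $|j|\le n$. For $|k|\ge2$, the phase $k\psi-j\theta$ has first derivative at least $|k|n/4$ in modulus, and higher derivatives $O(|k|)$. By repeated integration by parts, these terms contribute $O(n^{-4})$ in total. The remaining terms are
$$g_0+2\sin^2\theta\,\operatorname{Re}\big(e^{in\theta}we^{-i\arg Z}\big).$$

Since $e^{-i\arg Z}=e^{-i\arg Y}X/(w+\eta)$, we can write
$$we^{-i\arg Z}=(X-X_2)+\Gamma,\qquad|\Gamma|\le(1+\pi\|w\|_\infty)\epsilon.$$
The function $\sin^2\theta\,e^{in\theta}(X-X_2)$ has only frequencies above $n$, so it contributes nothing. Define $s_1\in C_0$ by
$$s_1(\cos\theta)=s_0(\cos\theta)+2\sin\theta\,\operatorname{Re}(e^{in\theta}\Gamma)\qquad(0\le\theta\le\pi).$$
Then $\|s_1-s_0\|_\infty\le C\epsilon$, with $C$ depending only on $s_0$.

Transport $\mu^0|_{(0,\pi)}$ to $[-1,1]$ by the cosine, keeping its name. The functional
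$$\ell(p)=\int p\,d\mu^0+\sigma n^{-3}p(t_0)-\int p\,s_1$$
is $O(n^{-3})$ on each Chebyshev polynomial $T_0,\dots,T_n$. The polynomial $v_j(\cos\theta)=\sin((j+1)\theta)/\sin\theta$ is a sum of $j+1$ of these. Therefore
$$s_2(\cos\theta)=\frac2\pi\sum_{j=0}^n\ell(v_j)\sin((j+1)\theta)\qquad(0\le\theta\le\pi)$$
belongs to $C_0$ and has norm $O(1/n)$. By orthogonality, $\int p\,s_2=\ell(p)$ on $\pi^n$. So $s=s_1+s_2$ satisfies
$$\int p\,s=\int p\,d\mu^0+\sigma n^{-3}p(t_0)\qquad(p\in\pi^n).$$

*Optimality.* Any optimal $p_n$ for this $s$ has $\int p_ns\ge\int p^1s$. On the other hand,
$$\int p_n\,d\mu^0\le\|\mu^0\|\le\int p^1\,d\mu^0+O(n^{-4}).$$
It follows that $\sigma p_n(t_0)\ge\sigma p^0(x)-O(1/n)$. Since $x/\pi$ is irrational, $\cos\psi(x)\to\sigma$ along a sequence of degrees. Along it, $\sigma p_n(t_0)\ge1-2\epsilon-o(1)$. This proves the claim.

*Category.* For an integer $j\ge1$, say that $(s,t)$ has property $(\sigma,j)$ if, for some $n\ge j$, all optimal polynomials satisfy $\sigma p_n(t)>1-1/j$. This property is open in $(s,t)$, by compactness of the unit ball of $\pi^n$.

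Let $t_0$ range over a countable dense set of the points considered above. By the claim and Baire's theorem, there is a dense $G_\delta$ set of $s$ having every property $(\sigma,j)$ at every such $t_0$. For each of these $s$, every property $(\sigma,j)$ holds on a dense open set of $t$. Intersecting these sets proves the theorem. ∎

## 5. Conclusion

### From the solutions back to the values

Under H.1 and H.2, and where the switching function is nonzero, the optimal polynomials for $q=\infty$ converge almost everywhere for almost everywhere continuous data. They also converge at interior Dini points, although continuity alone does not suffice at a given point. The almost-everywhere result does not use Carleson's theorem. It rests on the monotonicity of the optimal values, whose summable decrements bound the local error.

### Further research

- Decide whether convergence holds almost everywhere on $\{s\neq0\}$ for all bounded measurable data, when there may be no sign interval.
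- Decide whether the logarithms in (11) can be removed, and whether $r=1$ is allowed in Theorem 1.
- Treat the endpoints $\pm1$ and the exponents $q\ne2,\infty$.
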